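# Sharp Convergence Rates for RelaySGD on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In RelaySGD, workers on a tree average each other's models with uniform weights and with delays that grow with distance. Vogels et al. (2021) showed that its convergence does not depend on data heterogeneity. Their bound, however, involves the network diameter and a spectral quantity that they estimate only numerically. We determine the worst-case rate of RelaySGD for smooth convex objectives on every tree, up to absolute constants. The rate depends only on the mean distance between workers and on the variance of the method on a one-dimensional quadratic. For non-convex objectives, resonances between the delays also limit the step size. Our non-convex bound is asymptotically sharp on every tree whose mean and root-mean-square distances are comparable. We evaluate both rates on chains, binary trees and stars. On a star with exact gradients, RelaySGD needs $\Theta(1/\epsilon)$ iterations for convex problems and $\Theta(n/\epsilon)$ for non-convex ones.

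## 1 Introduction

Decentralized learning lets $n$ workers train a shared model while each talks only to its neighbors. When their data differ, methods based on gossip averaging slow down. RelaySGD [1] avoids this by relaying sums of models along a spanning tree, so that each update contains exactly one model from every worker. It sends one vector per edge and direction in each round.

The main theorem of Vogels et al. [1] bounds the number of iterations needed for accuracy $\epsilon$, for convex and non-convex objectives respectively, by

$$
O\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{C\sqrt L\sigma}{\epsilon^{3/2}}+\frac{CL}{\epsilon}\Big)R^2,
\qquad
O\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{C\sigma}{\epsilon^{3/2}}+\frac{C}{\epsilon}\Big)LF_0. \tag{1}
$$

Here $C=\tau_{\max}^{3/2}/\rho$, where $\tau_{\max}$ is the diameter and $\rho$ is an effective spectral gap, which they estimate empirically as $\Theta(1/n)$.

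We replace (1) by upper and lower bounds. On every tree, the middle terms improve by a factor of at least order $\sqrt{n\tau_{\max}}$. In the convex case, the last coefficient becomes the mean distance, and the resulting rate is exact up to constants. In the non-convex case, the last coefficient improves by at least order $\sqrt{\tau_{\max}}$ but retains a resonance constant $K$. We show that this constant reflects a real failure mode: with larger steps, the workers can oscillate forever. A moving average removes the resonance without extra communication.

## 2 Related work

To our knowledge, (1) is the best previous guarantee for RelaySGD, and no matching lower bound was known. You and Pu [2] list its non-convex transient time, after which the $\sigma^2/(n\epsilon^2)$ term dominates, as $O(n^3)$. They obtain $O(n\log^{12}n)$ with Push-Pull on binary trees. Our analysis gives $\Theta(n\log^6n)$ for the RelaySGD update rule on those trees.

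Among all algorithms, the best published non-convex guarantee we know is $O(\sigma^2/(n\epsilon^2)+\tau_{\max}/\epsilon)LF_0$ [3, 4]. It is optimal on worst-case graphs [3], or when only the global objective is smooth [4]. Section 5.2 replaces its diameter by the root-mean-square distance, apart from a one-time start-up cost. For convex objectives, accelerated methods [4, 5] have a better dependence on $\epsilon$ in the last term than RelaySGD.

Our proofs draw on several earlier ideas. Averaging stale iterates permits delay-independent step sizes in deterministic convex optimization [6, 7]. Generating functions were used for delayed SGD on quadratics in [8]. Our noise function is a delayed analogue of the effective number of neighbors in gossip [9]; see [10] for a related refinement. Subtracting a noise process is a form of perturbed iterate analysis [11], and letting that process forget old noise is close to the restarts of [12]. Oscillating trajectories certify non-convergence of momentum methods in [13, 14].

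## 3 Method

**Setup.** We minimize $f=\frac1n\sum_{i=1}^nf_i$ with $n\ge2$, where $f_i(x)=\mathbb E F_i(x,\xi_i)$ and $f^\star=\inf f>-\infty$. Worker $i$ draws a sample $\xi_i^t$ at time $t$, and all samples are independent.

**RelaySGD.** Let $\tau_{ij}$ be the number of hops between workers $i$ and $j$, and call $\ell_{ij}=\tau_{ij}+1$ their *lag*. The update rule analyzed in [1] is

$$
x_i^t=\frac1n\sum_{j=1}^n\Big[x_j^{t-\ell_{ij}}-\gamma\nabla F_j\big(x_j^{t-\ell_{ij}},\xi_j^{t-\ell_{ij}}\big)\Big],\qquad t\ge1. \tag{2}
$$

As in the proofs of [1], $x_j^t=x^0$ for $t\le0$. This amounts to $\tau_{\max}$ start-up rounds in which workers relay messages but keep their models fixed.

**Lags.** Lemmas 1 and 2 and Theorem I use only that the lags are symmetric positive integers with $\ell_{ii}=1$ and $\ell_{ij}\le\ell_{ik}+\ell_{kj}$. They therefore also cover the lags $\max\{1,\tau_{ij}\}$ produced by the pseudo-code of [1]. Let $\ell$ be the lag of a uniformly random pair $(i,j)\in[n]^2$, and set

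$$
\bar\ell=\mathbb E\ell,\qquad \chi=\mathbb E\ell^2/\bar\ell^{\,2},\qquad D=\max_{i,j}\ell_{ij}.
$$

The bounds (1) concern the weighted average of past models

$$
\bar x^t=\frac1{n^2\bar\ell}\sum_{i,j}\sum_{k=0}^{\ell_{ij}-1}x_j^{t-k}. \tag{3}
$$

We use the same bar notation for other arrays.

## 4 Theoretical analysis

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations up to absolute constants. Let $J=\frac1n\mathbf 1\mathbf 1^\top$. For $\lambda\in[0,1]$, define the $n\times n$ matrix functions

$$
P(z)_{ij}=\frac{z^{\ell_{ij}}}n,\qquad
H_\lambda(z)=\sum_{m\ge1}(1-\lambda)^{m-1}P(z)^m=\sum_{k\ge1}H_\lambda[k]z^k,\qquad
\Pi(z)=\frac{J}{\bar\ell(1-z)}.
$$

The *noise function* (for $\lambda>0$) and the *resonance constant* are

$$
N(\lambda)=\sum_{k\ge1}\|H_\lambda[k]\|_F^2,\qquad
K=\max\Big\{1,\ \sup_{|z|=1,\,z\ne1}\|H_0(z)-\Pi(z)\|\Big\}.
$$

For $f_i(x)=Lx^2/2$ with additive noise of variance $\sigma^2$, the average stationary variance of the workers is $\gamma^2\sigma^2N(\gamma L)/n$. The constant $K$ measures how strongly updates can drive the workers apart.

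**Lemma 1 (Key lemma).** *The constant $K$ is finite. Let $u_i^t$ be vectors that all coincide for $t\le0$, and let $d_i^t=u_i^t-\frac1n\sum_ju_j^{t-\ell_{ij}}$. Then, with all sums over $1\le t\le T$,*

$$
\frac1n\sum_{t,i,j}\|u_i^t-u_j^{t-\ell_{ij}}\|^2\le5K\sum_{t,i}\|d_i^t\|^2,
\qquad
\sum_{t,i}\|u_i^t-\bar u^t\|^2\le4K^2\sum_{t,i}\|d_i^t\|^2.
$$

**Lemma 2 (Noise).** *On $(0,1]$, the function $N$ is non-increasing and $\lambda^2N(\lambda)$ is non-decreasing. With $S=N(1/K)$,*

$$
\max\Big\{1,\frac1{8\bar\ell\lambda}\Big\}\le N(\lambda)\le\frac5\lambda,
\qquad N(\lambda)\lesssim S+\frac1{\bar\ell\lambda}.
$$

*In particular $S\le5K$, and $N(\lambda)\asymp S+1/(\bar\ell\lambda)$ for $\lambda\le1/K$.*

Our assumptions are those of [1], except that individual samples need not be smooth.

**Assumption A ($L$-smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption B (Bounded noise).** Stochastic gradients are unbiased, and $\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.

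**Assumption C (Convexity).** Each $f_i$ is convex, and $f$ has a minimizer $x^\star$ with $\|x^0-x^\star\|\le R$.

We measure the error of the models that the workers actually hold:

$$
e_{\rm cvx}=\frac1{nT}\sum_{t=1}^T\sum_i\mathbb E\big[f(x_i^t)-f^\star\big],\qquad
e_{\rm nc}=\frac1{nT}\sum_{t=1}^T\sum_i\mathbb E\|\nabla f(x_i^t)\|^2.
$$

Let $\mathrm{Err}_{\rm cvx}(T)=\inf_{\gamma\ge0}\sup e_{\rm cvx}$, where the supremum is over problems of any dimension that satisfy A, B and C. Define $\mathrm{Err}_{\rm nc}(T)$ likewise, under A, B and $f(x^0)-f^\star\le F_0$. Finally, let

$$
\Psi_T(A,\Lambda)=\min\Big\{A,\ \inf_{0<\lambda\le\Lambda}\Big[\frac{\bar\ell A}{\lambda T}+\frac{\sigma^2}n\lambda^2N(\lambda)\Big]\Big\}.
$$

**Theorem I (RelaySGD).** *Consider any tree and any $T\ge4D$.*

**(Convex:)**
$$\mathrm{Err}_{\rm cvx}(T)\asymp L^{-1}\Psi_T(L^2R^2,1).$$

**(Non-convex:)**
$$\Psi_T(LF_0,1)\lesssim\mathrm{Err}_{\rm nc}(T)\lesssim\Psi_T(LF_0,1/K).$$

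*Moreover, there is a $T_0$ depending only on the lags such that, for $T\ge T_0$,*

$$\mathrm{Err}_{\rm nc}(T)\gtrsim\chi^{-1}\Psi_T(LF_0,1/K).$$

*The factor $\chi^{-1}$ can be dropped if $K\ge C_1\chi$, for an absolute constant $C_1$.*

Inserting Lemma 2 and tuning $\lambda=\gamma L$ gives bounds in the form of (1).

**Corollary II.** *Apart from an additive $O(D)$, accuracy $\epsilon$ is reached after*

$$
O\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{\bar\ell\sqrt{SL}\,\sigma}{\sqrt n\,\epsilon^{3/2}}+\frac{\bar\ell L}\epsilon\Big)R^2
\qquad\text{and}\qquad
O\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{\bar\ell\sqrt S\,\sigma}{\sqrt n\,\epsilon^{3/2}}+\frac{\bar\ell K}\epsilon\Big)LF_0
$$

*iterations, in the convex and non-convex case respectively.*

Appendix B.1 shows that $\bar\ell K\lesssim\tau_{\max}/\rho=C/\sqrt{\tau_{\max}}$. Together with $S\le5K$, this gives the improvements stated in the introduction.

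**Remark.** The upper bounds also hold for the average $\bar x^t$ used in [1], with $O(DLR^2/\epsilon)$ additional iterations in the convex case. This still improves both network terms of (1). The lower bounds concern the workers' own models under a constant step size, and their instances also satisfy the stronger smoothness assumption of [1].

## 5 Topologies and practical properties

### 5.1 Effect of network topology

**Proposition III.** *With lags $\tau_{ij}+1$, the following trees have $\chi\asymp1$, and their parameters have the orders shown.*

| Tree | $\bar\ell$ | $K$ | $N(\lambda)$ |
|---|---|---|---|
| Chain | $n$ | $1$ | $1+\frac1{n\lambda}$ |
| Complete binary tree | $\log n$ | $\log^2n$ | $\frac1{\sqrt\lambda}+\frac1{\lambda\log n}$ |
| Star | $1$ | $n$ | $\frac1\lambda$ |

Theorem I is therefore sharp on all three. For $L=R=F_0=1$ and sufficiently small $\epsilon$, the iteration complexity is of order $\sigma^2/(n\epsilon^2)$ plus the entry below.

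| Tree | Bound (1) with $\rho=1/n$ | Convex | Non-convex |
|---|---|---|---|
| Chain | $n^{5/2}\big(\frac{\sigma}{\epsilon^{3/2}}+\frac1\epsilon\big)$ | $\frac{\sqrt n\sigma}{\epsilon^{3/2}}+\frac n\epsilon$ | $\frac{\sqrt n\sigma}{\epsilon^{3/2}}+\frac n\epsilon$ |
| Complete binary tree | $n\log^{3/2}n\,\big(\frac{\sigma}{\epsilon^{3/2}}+\frac1\epsilon\big)$ | $\frac{\sigma^{4/3}\log n}{n^{2/3}\epsilon^{5/3}}+\frac{\log n}\epsilon$ | $\frac{\log^3n}\epsilon$ |
| Star | $n\big(\frac{\sigma}{\epsilon^{3/2}}+\frac1\epsilon\big)$ | $\frac1\epsilon$ | $\frac n\epsilon$ |

**Remark.** The timing convention matters for non-convex problems. With lags $\max\{1,\tau_{ij}\}$, we have $P(-1)=\frac1nvv^\top-\frac2nI$, where $v\in\{\pm1\}^n$ two-colors the tree. This matrix has the eigenvalue $1-2/n$. By Lemma 7, on every tree with $n\ge5$, that version can fail to converge whenever $\gamma L\ge4/(n-2)$.

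### 5.2 Removing the resonance

Let each worker set its model to the mean of the right-hand sides of (2) at times $t,t-1,\dots,t-B+1$. This requires storing $B$ vectors and no extra messages.

**Corollary IV.** *Under Assumptions A and B, with $B=1+\lceil\sqrt{\mathbb E\ell^2}\,\rceil$, this variant reaches $e_{\rm nc}\le\epsilon$ within*

$$
O(D)+O\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{\sqrt{\mathbb E\ell^2}}\epsilon\Big)LF_0
$$

*rounds, including start-up.*

For $\epsilon\le LF_0$, this is never worse in order than the diameter-based bounds of [3, 4], and it can be polynomially better. A star with an attached path of length $n^{1/3}$ has $\mathbb E\ell^2\asymp1$ and diameter of order $n^{1/3}$.

## 6 Conclusion

For convex objectives, one-dimensional quadratics are the worst case for RelaySGD on every tree, up to constants and however heterogeneous the data are. Non-convex objectives add a second obstacle, resonance between the delays. The case left open is the non-convex rate on trees with large $\chi$ and $K\lesssim\chi$, where our bounds differ by a factor $O(\chi)$.

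## A Convergence analysis of RelaySGD

Sections A.1 and A.2 introduce the tools and prove Lemmas 1 and 2. Section A.3 states the upper bounds for a fixed step size, and Sections A.4 and A.5 prove them. Section A.6 proves the lower bounds.

### A.1 Notation

**Arrays.** For an array $\varphi=(\varphi_i^t)$, let $(\mathcal P\varphi)_i^t=\frac1n\sum_j\varphi_j^{t-\ell_{ij}}$ for $t\ge1$, and $(\mathcal P\varphi)_i^t=0$ for $t\le0$. Write $\Sigma_T\varphi=\frac1n\sum_i\sum_{t=1}^T\varphi_i^t$ and $\|u\|_T^2=\Sigma_T\|u\|^2$. If $\varphi\ge0$, and $\varphi\le\varphi_0$ at times $t\le0$, then shifting the time index gives

$$
\Sigma_T\mathcal P\varphi\le\Sigma_T\varphi+\bar\ell\varphi_0,\qquad
\sum_{t=1}^T(\mathcal P\varphi)_i^t\le\Sigma_T\varphi+D\varphi_0. \tag{4}
$$

Telescoping in (3) gives, for $t\ge1$,

$$
\bar u^t-\bar u^{t-1}=\frac1{n\bar\ell}\sum_i(u-\mathcal Pu)_i^t. \tag{5}
$$

**Gradients and noise.** Let $g_j^s=\nabla f_j(x_j^s)$, $\nu_j^s=\nabla F_j(x_j^s,\xi_j^s)-g_j^s$ and $q=\mathcal Pg$. For $t\ge1$, the update reads $x=\mathcal Px-\gamma q-\gamma\mathcal P\nu$.

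By induction and the triangle inequality for lags, $x_k^r$ and $q_k^r$ depend on $\xi_j^s$ only if $s\le r-\ell_{kj}$. The noise $\nu_j^s$ is centered and uncorrelated with every variable that does not depend on $\xi_j^s$. In particular, distinct noise terms are orthogonal.

**Power series.** For real matrix power series, let $\langle X,Y\rangle=\sum_k\operatorname{tr}(X[k]^\top Y[k])$, with norm $\|X\|_{\mathcal H}$. By Parseval's identity, $\|X\|_{\mathcal H}^2$ is the mean of $\|X(z)\|_F^2$ over the unit circle. Thus $N(\lambda)=\|H_\lambda\|_{\mathcal H}^2$ and $\|P\|_{\mathcal H}=1$.

Let $\mathrm{row}_i(X)^2=\sum_{j,k}X[k]_{ij}^2$. If $X$ has non-negative coefficients, the triangle inequality gives

$$
\mathrm{row}_i(XY)\le\sum_jX(1)_{ij}\,\mathrm{row}_j(Y). \tag{6}
$$

On the closed unit disc, $\|P\|\le\|P\|_F\le1$, so $\|H_\lambda\|\le1/\lambda$. Also $H_\lambda(1)=J/\lambda$. Writing $a=1-\lambda$, we have $H_\lambda=(I-aP)^{-1}P$, and hence

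$$
H_\lambda=P+aPH_\lambda,\qquad H_{\lambda'}=\big(I+(\lambda-\lambda')H_{\lambda'}\big)H_\lambda\quad(\lambda,\lambda'\in[0,1]). \tag{7}
$$

### A.2 Technical preliminaries

We use two standard facts. Let $\mathbf e=\mathbf 1/\sqrt n$, $\|\Delta\|\le1/2$ and $M=(I-\Delta)^{-1}$. The Sherman–Morrison formula states that

$$
(I-\beta J-\Delta)^{-1}=M+\frac{\beta MJM}{1-\beta\,\mathbf e^\top M\mathbf e},
\qquad \mathbf e^\top M\mathbf e=1+\mathbf e^\top\Delta\mathbf e+O(\|\Delta\|^2), \tag{8}
$$

whenever the denominator is non-zero. Next, if $v$ is a unit vector and $\|\Delta\|$ is below an absolute constant, then $vv^*+\Delta$ has exactly one eigenvalue within distance $1/2$ of $1$. This eigenvalue is continuous in $\Delta$ and equals

$$
1+v^*\Delta v+O(\|\Delta\|^2). \tag{9}
$$

**Lemma 3.** *The matrix $I-P(z)$ is invertible for $|z|\le1$, $z\ne1$. For a small absolute constant $c_0$ and $\theta_*=c_0/(\bar\ell\chi)$, we have $\|H_0-\Pi\|\lesssim\chi$ at $z=e^{\mathrm i\theta}$ whenever $0<|\theta|\le\theta_*$.*

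*Proof.* Suppose that $P(z)v=v\ne0$, and let $|v_i|$ be maximal. Equality in the triangle inequality forces $z^{\ell_{ij}}v_j=v_i$ for all $j$. Taking $j=i$ gives $z=1$.

Now apply (8) with $\beta=1$ and $\Delta=P-J$, for which $\|\Delta\|_F\le|\theta|\bar\ell\sqrt\chi\le c_0$. We get $MJM=J+O(|\theta|\bar\ell\sqrt\chi)$ and

$$
1-\mathbf e^\top M\mathbf e=1-\mathbb Ez^\ell+O(\theta^2\bar\ell^{\,2}\chi)=\bar\ell(1-z)\big(1+O(|\theta|\bar\ell\chi)\big).
$$

Since $|1-z|\asymp|\theta|$, it follows that $I+H_0=(I-P)^{-1}=\Pi+O(\chi)$. ∎

*Proof of Lemma 1.* By Lemma 3, the rational function $H_0-\Pi$ has no pole in the closed unit disc, so $K<\infty$.

It suffices to treat scalar $u$ that vanishes for $t\le0$. Redefine $u$ after time $T$ so that $d$ vanishes there. The generating functions over $t\ge1$ then satisfy $\hat u=(I-P)^{-1}\hat d$. The pole at $z=1$ cancels in $\hat u_i-z^{\ell_{ij}}\hat u_j$, so Parseval's identity applies to this function. For $|z|=1$ with $z\ne1$, we have $\operatorname{Re}\frac1{1-z}=\frac12$, and therefore

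$$
\frac1n\sum_{i,j}|\hat u_i-z^{\ell_{ij}}\hat u_j|^2
=2\operatorname{Re}\hat u^*(I-P)\hat u
=2\operatorname{Re}\hat d^*(I+H_0)\hat d
\le\big(2+2K+1/\bar\ell\big)\|\hat d\|^2.
$$

This proves the first inequality. By (5), $u-\bar u$ has generating function $(I+H_0-\Pi)\hat d$, which proves the second. ∎

**Lemma 4.** *For $\lambda\in(0,1]$:*

- *(a) $H_0[k]_{ij}=0$ for $k<\ell_{ij}$, and $H_0[\ell_{ij}]_{ij}\le3/n$.*
- *(b) $\mathrm{row}_i(H_\lambda)\le2\sqrt{N(\lambda)/n}$ for every $i$.*
- *(c) $\sum_kk\|H_\lambda[k]\|_F^2\le13\bar\ell N(\lambda)/\lambda$.*

*Proof.* (a) The entry $H_0[k]_{ij}$ is the sum of $n^{-m}$ over walks $i=i_0,\dots,i_m=j$ in $[n]$ with total lag $k$. The total lag is at least $\ell_{ij}$. In the case of equality, the first $p\ge1$ steps have total lag exactly $\ell_{ii_p}$, so $\ell_{ii_1}<\dots<\ell_{ii_{m-1}}$. There are at most $n^{m-1}/(m-1)!$ such walks, and $\sum_m1/(m-1)!\le3$.

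(b) Write $H=H_\lambda$ and $N=N(\lambda)\ge\|P\|_{\mathcal H}^2=1$. By (6) and (7),
$$\mathrm{row}_i(H)\le n^{-1/2}+\tfrac1n\textstyle\sum_j\mathrm{row}_j(H)\le(1+\sqrt N)/\sqrt n.$$

(c) The sum equals $\langle zH',H\rangle$, and $zH'=(I+aH)\dot P(I+aH)$ with $\dot P=zP'$. Let $h=2\sqrt{N/n}$. By (b), $\langle X,H\rangle\le h\sum_i\mathrm{row}_i(X)$ for any $X$. Using (6) and the symmetry of all coefficients of $H$ and $\dot P$,

$$
\langle H\dot P,H\rangle=\langle\dot PH,H\rangle\le n\bar\ell h^2,\qquad \langle H\dot PH,H\rangle\le n\bar\ell h^2/\lambda.
$$

Finally, $H[k]_{ij}\le H(1)_{ij}=1/(n\lambda)$ gives $\langle\dot P,H\rangle\le\bar\ell/\lambda$. Add the four terms. ∎

*Proof of Lemma 2.* The coefficients of $H_\lambda$ are non-negative and non-increasing in $\lambda$, so $N$ is non-increasing. For $\lambda'\le\lambda$, (7) gives $\|H_{\lambda'}\|_{\mathcal H}\le(\lambda/\lambda')\|H_\lambda\|_{\mathcal H}$, so $\lambda^2N(\lambda)$ is non-decreasing.

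The numbers $p_k=\lambda\,\mathbf e^\top H_\lambda[k]\mathbf e$ form the law of the total lag of a uniform walk with a geometric number of steps. This law has mean $\bar\ell/\lambda$, so at least half of its mass lies on $1\le k\le2\bar\ell/\lambda$. By Cauchy–Schwarz, $\lambda^2N\ge\sum_kp_k^2\ge\lambda/(8\bar\ell)$.

Lemma 4(a) gives $\langle P,H_\lambda\rangle\le3$. Hence $N-6+1\le\|H_\lambda-P\|_{\mathcal H}^2\le a^2N$, and $N\le5/\lambda$.

For the last bound, we may assume $\lambda\le1/K$ by monotonicity. On the unit circle, (7) gives $H_\lambda=X+Y$ with

$$
X=(I-\lambda H_\lambda)(H_0-\Pi),\qquad Y=(I-\lambda H_\lambda)\Pi.
$$

Here $\|X\|\le2K$. The matrix $Y=H_\lambda-X$ has rank at most one, so $\|Y\|_F=\|Y\|\le\min\{2/(\bar\ell|1-z|),\,3/\lambda\}$. By (7) again, $H_\lambda=\big(I+(1/K-\lambda)(X+Y)\big)H_{1/K}$. Since $\|H_{1/K}\|\le K$,

$$
\|H_\lambda\|_F\le3\|H_{1/K}\|_F+\|Y\|_F.
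$$

Squaring and integrating over the circle gives $N(\lambda)\lesssim S+1/(\bar\ell\lambda)$. ∎

### A.3 Upper bounds for a fixed step size

In the rest of Appendix A, $\lambda=\gamma L$.

**Theorem V.** *Let Assumptions A and B hold, and let $T\ge1$.*

**(Convex:)** *Under Assumption C, for $0<\lambda\le1/4$,*
$$e_{\rm cvx}\le\frac{\bar\ell R^2}{\gamma T}+1296\,\frac{L\gamma^2\sigma^2}nN(\lambda).$$

**(Non-convex:)** *For $0<\lambda\le1/(12K)$,*
$$e_{\rm nc}\le\frac{4\bar\ell F_0}{\gamma T}+18\,\frac{L^2\gamma^2\sigma^2}nN(\lambda).$$

Since $\lambda^2N(\lambda)$ is non-decreasing,

$$
\Psi_T(A,\Lambda')\le(\Lambda/\Lambda')\,\Psi_T(A,\Lambda)\qquad(0<\Lambda'\le\Lambda\le1). \tag{10}
$$

The choice $\gamma=0$ gives $e_{\rm cvx}\le LR^2/2$ and $e_{\rm nc}\le2LF_0$. Theorem V therefore implies the upper bounds of Theorem I.

### A.4 Proof of Theorem V in the convex case

Every update contains one gradient of each worker, and $\sum_j\nabla f_j(x^\star)=0$. Subtracting from each $f_j$ its tangent at $x^\star$ therefore leaves the iterates unchanged. After a translation, we may assume that $x^\star=0$, $f_j(0)=0$ and $\nabla f_j(0)=0$. Smoothness and $\|\nabla f\|^2\le2Lf$ then give

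$$
f(u+w)\le2f(u)+L\|w\|^2. \tag{11}
$$

**Discounting the noise.** Choose $b\in(0,1)$ with $\mathbb Eb^{2\ell}=1-\lambda$. Let $\kappa_{ij}=1-b^{2\ell_{ij}}\in[0,1]$ and $\kappa_i=\frac1n\sum_j\kappa_{ij}$, so that $\frac1n\sum_i\kappa_i=\lambda$. Put

$$G(z)=H_0(bz),\qquad \omega=4\gamma\sigma\sqrt{N(\lambda)/n}.$$

We claim that

$$
\gamma\sigma\,\mathrm{row}_i(G)\le\omega,\qquad G(1)_{ij}\le\frac3{n\lambda}. \tag{12}
$$

On the unit circle, $\|P(bz)\|_F=\sqrt{1-\lambda}\le1-\lambda/2$, so $\|G\|\le2/\lambda$. By (7), $G(z)=(I+\lambda G(z))H_\lambda(bz)$, so $\|G\|_{\mathcal H}\le3\sqrt{N(\lambda)}$. The argument of Lemma 4(b) now gives the first claim.

The entries of $P(b)$ are at most $1/n$, so its rows and columns have norm at most $n^{-1/2}$. Hence $[P(b)^m]_{ij}\le\frac1n(1-\lambda/2)^{m-2}$ for $m\ge2$. Summing over $m\ge1$ gives the second claim.

Define $w_i^t=0$ for $t\le0$ and

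$$
w_i^t=\frac1n\sum_jb^{2\ell_{ij}}(w-\gamma\nu)_j^{t-\ell_{ij}}\quad(t\ge1),\qquad u=x-w.
$$

Unrolling the two recursions gives

$$
\begin{aligned}
x_i^t&=x^0-\gamma\sum_{j,s}h_{ij}^{ts}\nu_j^s-\gamma q_i^t-\gamma\sum_k\sum_{r=1}^{t-1}H_0[t-r]_{ik}\,q_k^r,\\
w_i^t&=-\gamma\sum_{j,s}b^{2(t-s)}h_{ij}^{ts}\nu_j^s.
\end{aligned} \tag{13}
$$

Here $s<t$, and $0\le h_{ij}^{ts}\le H_0[t-s]_{ij}$ is the weight of those walks whose intermediate times are positive. By orthogonality and (12), $\mathbb E\|w_i^t\|^2\le\omega^2$. Let $Q=(\mathcal P\,\mathbb E\|g\|^2)^{1/2}$, so that $\mathbb E\|q_i^t\|^2\le(Q_i^t)^2$.

**One step.** Fix $i$ and $t\ge1$. In this paragraph, $u$ means $u_i^t$, a subscript $j$ refers to worker $j$ at time $t-\ell_{ij}$, and $\operatorname{avg}$ is the mean over $j$. Then

$$
u=\operatorname{avg}(u_j-\gamma g_j+\kappa_{ij}w_j)-\eta,\qquad \eta=\eta_i^t:=\gamma\operatorname{avg}\kappa_{ij}\nu_j.
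$$

Taking the inner product with $u$ gives

$$
\tfrac12\operatorname{avg}\big(\|u\|^2-\|u_j\|^2+\|u-u_j\|^2\big)=\operatorname{avg}\langle-\gamma g_j+\kappa_{ij}w_j,u\rangle-\langle\eta,u\rangle.
$$

Convexity and smoothness give $f_j(x_j)\le\langle g_j,x_j\rangle-\frac1{2L}\|g_j\|^2$. Combined with the quadratic upper bound on $f_j(u)$ around $x_j=u_j+w_j$, this yields

$$
\langle g_j,u\rangle\ge f_j(u)+\tfrac1{2L}\|g_j\|^2-L\|u-u_j\|^2-L\|w_j\|^2.
$$

By Young's inequality, $\kappa_{ij}\langle w_j,u\rangle\le\kappa_{ij}\langle w_j,u_j\rangle+\kappa_{ij}\|w_j\|^2+\frac14\|u-u_j\|^2$. Since $\lambda+\frac14\le\frac12$, the terms $\|u-u_j\|^2$ are absorbed, and

$$
\tfrac12\|u\|^2+\gamma f(u)+\tfrac\gamma{2L}\operatorname{avg}\|g_j\|^2
\le\operatorname{avg}\Big[\tfrac12\|u_j\|^2+(\lambda+\kappa_{ij})\|w_j\|^2+\kappa_{ij}\langle w_j,u_j\rangle\Big]-\langle\eta,u\rangle. \tag{14}
$$

The two inner products need not have mean zero. We bound them in turn.

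**Correlation with old noise.** Let $\mathcal F_r$ be generated by the samples drawn before time $r$. Then $q_k^r$ is $\mathcal F_r$-measurable, and (12) and (13) give

$$
\mathbb E\big\|\mathbb E[w_j^s\mid\mathcal F_r]\big\|^2\le b^{2(s-r)}\omega^2\qquad(r\le s).
$$

In $\mathbb E\langle w_j^s,x_j^s\rangle$, the noise sum of (13) contributes at most $\gamma^2\sigma^2\mathrm{row}_j(G)^2\le\omega^2$. Applying Cauchy–Schwarz to the other terms gives, for $s\ge1$,

$$
\mathbb E\langle w_j^s,u_j^s\rangle\le\mathbb E\langle w_j^s,x_j^s\rangle
\le c_j^s:=\omega^2+\gamma\omega\Big(Q_j^s+\sum_k\sum_{r=1}^{s-1}G[s-r]_{jk}Q_k^r\Big).
$$

For $s\le0$ the inner product vanishes. By (12), the total contribution of these terms after applying $\Sigma_T\mathbb E$ to (14) is at most

$$
\frac1n\sum_j\kappa_j\sum_{s=1}^Tc_j^s\le\lambda\omega^2T+4\gamma\omega\,\Sigma_TQ.
$$

**Correlation with arriving noise.** Suppose that $q_k^r$ depends on a sample $\xi_j^{t-\ell_{ij}}$. Then $t-r\le\ell_{ij}-\ell_{kj}\le\ell_{ik}$. By Lemma 4(a), the only terms of the last sum for $x_i^t$ in (13) that can correlate with $\eta_i^t$ thus have $t-r=\ell_{ik}$, and their weights are at most $3/n$. The same lemma bounds the weight of $\nu_j^{t-\ell_{ij}}$ by $3/n$. Since $\mathbb E\|\eta_i^t\|^2\le\gamma^2\sigma^2/n\le\omega^2/16$,

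$$
-\mathbb E\langle\eta_i^t,u_i^t\rangle\le\frac{3\kappa_i\gamma^2\sigma^2}n+\frac{\gamma\omega}4(Q+3\mathcal PQ)_i^t.
$$

As $Q$ vanishes for $t\le0$, (4) shows that these terms contribute at most $\lambda\omega^2T+\gamma\omega\Sigma_TQ$.

**Summing over $t$.** Apply $\Sigma_T\mathbb E$ to (14), and use (4) for $\|u\|^2$:

$$
\gamma\Sigma_T\mathbb Ef(u)+\frac\gamma{2L}\Sigma_TQ^2\le\frac{\bar\ell R^2}2+4\lambda\omega^2T+5\gamma\omega\Sigma_TQ.
$$

Since $5\omega Q\le Q^2/(4L)+25L\omega^2$, we obtain

$$
\Sigma_T\mathbb Ef(u)+\frac1{4L}\Sigma_TQ^2\le\frac{\bar\ell R^2}{2\gamma}+40L\omega^2T. \tag{15}
$$

By (11), $e_{\rm cvx}\le\bar\ell R^2/(\gamma T)+81L\omega^2$, as claimed. ∎

**The averaged model.** Let $T\ge D$. By (11) and convexity,

$$
\mathbb Ef(x_i^t)\le2(\mathcal P\,\mathbb Ef(x))_i^t+2L\gamma^2\big((\mathcal P\,\mathbb E\|g\|^2)_i^t+\sigma^2/n\big).
$$

Sum over $t$ using the second inequality in (4). Then use $\Sigma_T\mathbb E\|g\|^2\le\Sigma_{T+D}Q^2$ and (15). For every worker $i$, this gives

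$$
\frac1T\sum_{t=1}^T\mathbb Ef(x_i^t)\lesssim\frac{\bar\ell R^2}{\gamma T}+L\omega^2+\frac{DLR^2}T.
$$

The sequence $\bar x^t$ is a fixed convex combination of the workers' sequences, each delayed by less than $D$ steps. By Jensen's inequality, it obeys the same bound.

### A.5 Proof of Theorem V in the non-convex case

Now define $w$ by $w=\mathcal P((1-\lambda)w-\gamma\nu)$, and let $u=x-w$. By orthogonality, $\mathbb E\|w_i^t\|^2\le\gamma^2\sigma^2\mathrm{row}_i(H_\lambda)^2$. Hence $\mathbb E\|w\|_T^2\le T\gamma^2\sigma^2N(\lambda)/n$. For $t\ge1$,

$$
d:=u-\mathcal Pu=-\gamma(\nabla f(u)+\delta),\qquad \delta:=q-\nabla f(u)-L\mathcal Pw.
$$

Smoothness of each $f_j$ gives

$$
\|\delta_i^t\|\le\frac Ln\sum_j\big(\|u_i^t-u_j^{t-\ell_{ij}}\|+2\|w_j^{t-\ell_{ij}}\|\big).
$$

Let $\Xi_i^t=\frac1n\sum_j\|u_i^t-u_j^{t-\ell_{ij}}\|^2$. Then $\|\delta\|_T^2\le2L^2\Sigma_T\Xi+8L^2\|w\|_T^2$, and Lemma 1 gives $\Sigma_T\Xi\le5K\|d\|_T^2$.

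Averaging the quadratic lower bounds on $f(u_j^{t-\ell_{ij}})$ around $u_i^t$ yields

$$
\begin{aligned}
f(u)&\le\mathcal Pf(u)+\langle\nabla f(u),d\rangle+\tfrac L2\Xi\\
&=\mathcal Pf(u)-\tfrac\gamma2\|\nabla f(u)\|^2-\tfrac1{2\gamma}\|d\|^2+\tfrac\gamma2\|\delta\|^2+\tfrac L2\Xi.
\end{aligned}
$$

Apply $\Sigma_T$, and use (4) for $f(u)-f^\star$:

$$
\|\nabla f(u)\|_T^2+\frac{1-5K\lambda(1+2\lambda)}{\gamma^2}\|d\|_T^2\le\frac{2\bar\ell F_0}\gamma+8L^2\|w\|_T^2. \tag{16}
$$

For $\lambda\le1/(12K)$, the numerator is at least $1/2$. The claim follows from $\|\nabla f(x)\|^2\le2\|\nabla f(u)\|^2+2L^2\|w\|^2$. ∎

**The averaged model.** We have $\|\nabla f(\bar x)\|_T\le\|\nabla f(u)\|_T+L\|u-\bar u\|_T+L\|\bar w\|_T$. By Lemma 1, $L\|u-\bar u\|_T\le\|d\|_T/(6\gamma)$, which (16) controls. By Lemma 4(b) and Jensen's inequality, $\mathbb E\|\bar w^t\|^2\le4\gamma^2\sigma^2N(\lambda)/n$. So $\bar x^t$ obeys the same bound up to a constant.

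### A.6 Proof of the lower bounds in Theorem I

Fix $\gamma>0$, as the case $\gamma=0$ is immediate. To treat both settings together, let $(A,\mathcal E)$ denote either $(L^2R^2,\ L\sup e_{\rm cvx})$ or $(LF_0,\ \sup e_{\rm nc})$. Put $\hat\lambda=\min\{\lambda,1\}$.

**Lemma 5 (Quadratics).** *If $T\ge4D$, then $\mathcal E\gtrsim A\min\{1,\bar\ell/(\hat\lambda T)\}$. If $T\ge52\bar\ell/\hat\lambda$, then $\mathcal E\gtrsim\sigma^2\hat\lambda^2N(\hat\lambda)/n$.*

*Proof.* Take $f_j(x)=\alpha x^2/2$ on $\mathbb R$, with $0<\alpha\le L$. For the first claim, use exact gradients and the largest admissible $x^0>0$. In both settings,

$$
\mathcal E\gtrsim A\,\frac\alpha L\,\frac{\|x\|_T^2}{T(x^0)^2}. \tag{17}
$$

*Small steps.* If $\lambda\le1$, let $\alpha=\min\{L,\bar\ell/(2\gamma T)\}$. Then $x=(1-\gamma\alpha)\mathcal Px$ stays in $[0,x^0]$, and (5) gives $\bar x^t\ge x^0/2$ for $t\le T$. Using $x\le\mathcal Px$ at positive times,

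$$
\frac{Tx^0}4\le\sum_{t=2D}^T\bar x^t\le\max_j\sum_{t=D+1}^Tx_j^t\le\Sigma_Tx.
$$

So $\|x\|_T^2\ge T(x^0)^2/16$, and (17) gives the claim.

*Large steps.* If $\lambda>1$, choose $\alpha\in\{L,L/3\}$ such that $\beta=1-\gamma\alpha$ satisfies $|\beta|\ge1/2$. For $t\ge1$,

$$
x=\beta\,\mathcal P(x\mathbf 1_{t\ge1})+\beta x^0p,\qquad p_i^t=\tfrac1n\#\{j:\ell_{ij}\ge t\}.
$$

Thus $(1+|\beta|)\|x\|_T\ge|\beta|x^0\|p\|_T$, and $\|x\|_T\ge x^0\|p\|_T/3$.

For uniform $i,j,k$, we have $\|p\|_T^2=\mathbb E\min\{\ell_{ij},\ell_{ik}\}$. In a triangle with sides $l_1\le l_2\le l_3\le l_1+l_2$, the minima at the three corners sum to $2l_1+l_2\ge(l_1+l_2+l_3)/2$. By symmetry, $\|p\|_T^2\ge\bar\ell/2$, and (17) gives the claim.

*Noise.* Let $\alpha=\hat\lambda/\gamma$ and $x^0=0$, and add independent uniform $\pm\sigma$ noise to the gradients. Keeping only the noise drawn at times $s\ge0$,

$$
\frac1n\sum_i\mathbb E(x_i^t)^2\ge\frac{\gamma^2\sigma^2}n\sum_{k\le t}\|H_{\hat\lambda}[k]\|_F^2.
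$$

By Lemma 4(c) and Markov's inequality, the last sum is at least $N(\hat\lambda)/2$ for $t\ge26\bar\ell/\hat\lambda$. The second claim follows from $\mathcal E\ge\alpha^2\mathbb E\|x\|_T^2/(2T)$. ∎

If $T<52\bar\ell/\hat\lambda$, the first claim gives $\mathcal E\gtrsim A$. Otherwise both claims apply. In either case,

$$
\mathcal E\gtrsim\Psi_T(A,\hat\lambda)\ge\Psi_T(A,1). \tag{18}
$$

This proves the convex lower bound and the first non-convex one. For the remaining bound, we show that a large $K$ produces an almost undamped oscillation, which negative curvature can sustain.

**Lemma 6 (Resonance).** *There are absolute constants $C_1,C_2$ such that, if $K\ge C_1\chi$, then $P(z)$ has a real eigenvalue in $[1-C_2/K,1)$ for some $|z|=1$.*

*Proof.* Choose $\theta_0\in[-\pi,\pi]$ such that $\|H_0-\Pi\|\ge K/2$ at $e^{\mathrm i\theta_0}$. For large $C_1$, Lemma 3 forces $|\theta_0|\ge\theta_*$. At this point $\|\Pi\|\lesssim\chi$, so $\|(I-P)^{-1}\|\ge K/4$.

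Let $\delta=4/K$, and choose a unit vector $v$ with $\|P(e^{\mathrm i\theta_0})v-v\|\le\delta$. Since $\|P\|_F=1$,

$$
\|P(e^{\mathrm i\theta_0})-vv^*\|_F^2=2-2\operatorname{Re}v^*P(e^{\mathrm i\theta_0})v\le2\delta.
$$

Consider $|\theta-\theta_0|\le C_0\delta/\bar\ell$. The absolute constant $C_0$ is fixed below, and $C_1$ is then taken large enough that $C_0^2\delta\chi\le1$ and $C_0\delta\chi<c_0$. As $\|\partial_\theta P\|_F=\bar\ell\sqrt\chi$, the matrix $\Delta=P(e^{\mathrm i\theta})-vv^*$ satisfies $\|\Delta\|_F\le3\sqrt\delta$ on this interval. Therefore

$$
\partial_\theta(v^*Pv)=\operatorname{tr}(P^*\partial_\theta P)-\operatorname{tr}(\Delta^*\partial_\theta P)=\mathrm i\bar\ell+O(\bar\ell\sqrt{\chi\delta}).
$$

Integrating and applying (9), we find a continuous eigenvalue

$$
\mu(\theta)=1+\mathrm i\bar\ell(\theta-\theta_0)+O(\delta),
$$

where the implied constant does not depend on $C_0$. Take $C_0$ larger than that constant. Then $\operatorname{Im}\mu$ changes sign on the interval, so at some point $\mu$ is real and equals $1+O(1/K)$. The interval avoids $z=1$, so $\|P\|\le1$ and Lemma 3 give $\mu<1$. ∎

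**Lemma 7 (Sustained oscillation).** *Suppose that $P(z)$ has a real eigenvalue $\mu\in(1/2,1)$ for some $|z|=1$, and let $c=1/\mu-1$. There are $\kappa>0$ and $T_1$, depending only on the lags and this eigenpair, with the following property. For every $\lambda\ge2c$, some two-dimensional problem with exact gradients has $e_{\rm nc}\ge\kappa LF_0/\lambda$ for all $T\ge T_1$.*

*Proof.* Let $v$ be an eigenvector, chosen real if $z$ is real, and set $\zeta_i^t=\operatorname{Re}(z^{-t}v_i)$. Then $\mathcal P\zeta=\mu\zeta$ for $t\ge1$, and $\|\zeta\|_T^2/T$ has a positive limit.

First take $\gamma=1$ and the initial point $(p,s)=(0,1)$. Define

$$
f_j(p,s)=c\,\phi(p)+\tfrac c2s^2+\delta\,\phi_1(p)h_j(s).
$$

Here $\phi$ is bounded and $1$-smooth with $\phi(p)=-p^2/2$ on $[-1,1]$. The function $\phi_1$ is smooth and compactly supported with $\phi_1(p)=p$ on $[-1,1]$. The coordinate $s$ will act as a clock, and the functions $h_j$ will steer $p$ onto the oscillation $\delta\zeta$.

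*The clock.* Let $s_i^t=1$ for $t\le0$, and $s=(1-c)\mathcal Ps$ for $t\ge1$. These numbers are positive and tend to zero. By induction they decrease strictly in $t\ge0$. Indeed, in $s_i^{t+1}-s_i^t$ the term $j=i$ is negative because $\ell_{ii}=1$, and all other terms are non-positive.

*The steering.* Let $y=\delta\zeta/\mu$ for $t\ge1$, let $y=0$ for $t\le0$, and let $p=\mathcal Py$. For $t>D$ we have $p=\delta\zeta$. The numbers $((1+c)p_j^t-y_j^t)/\delta$ do not depend on $\delta$, and they vanish unless $1\le t\le D$. We can therefore choose a smooth $h_j$, compactly supported in $(0,\infty)$, that is constant and equal to this number near each $s_j^t$ with $t\ge0$.

Fix $\delta>0$ so small that $|p_j^t|\le1$ always and each $f_j$ is $2c$-smooth. A gradient step on $f_j$ then maps $(p_j^t,s_j^t)$ to $(y_j^t,(1-c)s_j^t)$. So $(p,s)$ is exactly the RelaySGD trajectory.

For large $t$, the clock values lie outside the supports of all $h_j$, and $\partial_pf(p_i^t,s_i^t)=-c\delta\zeta_i^t$. Thus $e_{\rm nc}$ is bounded below by a positive constant for large $T$. The initial gap $F'=f(0,1)-\inf f$ is positive and finite.

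*Scaling.* For general $\gamma$, use the functions $(\beta^2/\gamma)f_j(x/\beta)$ and the initial point $(0,\beta)$, where $\beta^2=\gamma F_0/F'$. The trajectory is multiplied by $\beta$. The smoothness constant is $2c/\gamma\le L$, the initial gap is $F_0$, and squared gradients are multiplied by $LF_0/(\lambda F')$. ∎

*End of the proof of Theorem I.* Let $A=LF_0$. If $K<C_1\chi$, then (10) and (18) give $\mathcal E\gtrsim\chi^{-1}\Psi_T(A,1/K)$.

Now let $K\ge C_1\chi$. After enlarging $C_1$, Lemmas 6 and 7 apply with $2c\le\Lambda:=C_3/K\le1$ for an absolute constant $C_3\ge1$. If $\lambda\le\Lambda$, then (10) and (18) give $\mathcal E\gtrsim\Psi_T(A,1/K)$.

If $\lambda>\Lambda$, we claim that $\mathcal E\ge\bar\ell KA/T$ for $T\ge T_0$. There are two cases.

- For $\lambda\le1+\sqrt{\bar\ell K}$, this follows from Lemma 7, with $T_0$ depending only on the lags.
- For larger $\lambda$, take $f_j(x)=Lx^2/2$ with initial gap $F_0$. The first iterate alone has squared gradient $2(\lambda-1)^2A\ge\bar\ell KA$.

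Taking also $T_0\ge52\bar\ell K$, Lemmas 5 and 2 give $\mathcal E\gtrsim\sigma^2K^{-2}N(1/K)/n$. The sum of these two lower bounds is at least $\Psi_T(A,1/K)$. ∎

## B Network constants

### B.1 Comparison with the effective spectral gap

Let $W$ be the $nD\times nD$ row-stochastic matrix that advances the last $D$ models under (2) with $\gamma=0$. Its stationary vector $\pi$ consists of the weights in (3). These weights are largest on the first block, where they equal $1/(n\bar\ell)$. In [1], $\rho=p/m$, where $p\in(0,1)$ and $m\ge1$ satisfy

$$
\|W^mY-\mathbf 1\pi^\top Y\|\le(1-p)^m\|Y-\mathbf 1\pi^\top Y\|\quad\text{for all }Y.
$$

The coefficient of $z^t$ in $I+H_0-\Pi$ is the top-left block of $W^t-\mathbf 1\pi^\top$.

By Jensen's inequality, $W$ is a contraction in $L^2(\pi)$. So the first block of $W^sY$ has norm at most $\|Y\|$, for all $s$ and $Y$. If $Y$ is supported on the first block, then $\|Y-\mathbf 1\pi^\top Y\|\le(1+\sqrt D/\bar\ell)\|Y\|$.

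For $t=km+s$ with $0\le s<m$, the coefficient of $z^t$ therefore has norm at most $(1+\sqrt D/\bar\ell)(1-p)^{km}$. Summing over $t$ gives $K\le1+(1+\sqrt D/\bar\ell)/\rho$. Hence $\bar\ell K\lesssim\tau_{\max}/\rho$.

### B.2 Proof of Proposition III

**Moments.** Let $\varsigma^2=\operatorname{Var}\ell$. The chain has $\bar\ell\asymp\varsigma\asymp n$. On the star, $\ell=3$ except with probability of order $1/n$, so $\bar\ell\asymp1$ and $\varsigma^2\asymp1/n$.

On the complete binary tree of height $h$, two quantities have geometric tails: the height of a random vertex above the leaves, and the depth of the lowest common ancestor of a random pair. So $\bar\ell=2h+O(1)$ and $\varsigma\asymp1$. In all three cases, $\chi=1+\varsigma^2/\bar\ell^{\,2}\asymp1$.

**Upper bound on $K$.** For uniform $i,j,k,l$, let $Z=\ell_{ij}+\ell_{jk}-\ell_{kl}-\ell_{li}$. Expanding the square gives $\|P(e^{\mathrm i\theta})^2\|_F^2=\mathbb E\cos\theta Z$. On each of the three trees,

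$$
\mathbb E[1-\cos\theta Z]\gtrsim\min\{1,\varsigma^2\theta^2\}\qquad(|\theta|\le\pi/2).
$$

For $n\ge3$, this follows by restricting to the events below. The chain with $n=2$ is immediate.

- *Chain:* $i,k$ lie in the left half and $j,l$ in the (larger) right half. Then $Z=2(j-l)$.
- *Binary tree:* $i,k$ lie in the left subtree, and $j,l$ lie outside it at depths $h$ and $h-1$. Then $Z=2$, and the event has constant probability.
- *Star:* $i,j,k$ are leaves with $j\notin\{i,k\}$, and $l$ is the center. Then $Z=2$, and the event has probability of order $1/n$.

From $(I\mp aP)^{-1}=(I\pm aP)(I-a^2P^2)^{-1}$, with $a=1-\lambda$, we obtain

$$
\|(I\mp aP(e^{\mathrm i\theta}))^{-1}\|\lesssim\frac1{\lambda+\min\{1,\varsigma^2\theta^2\}}\qquad(|\theta|\le\pi/2). \tag{19}
$$

A tree is bipartite, so $P(-z)=-UP(z)U$ for a diagonal sign matrix $U$. The two signs in (19) thus cover the whole circle. For $|\theta|\ge\theta_*$, use (19) with $\lambda=0$. For $|\theta|\le\theta_*$, use Lemma 3 and $\|(I+P)^{-1}\|\le2$, which holds because $\|P-J\|\le1/2$. Outside the arc of Lemma 3, $\|\Pi\|\lesssim1$. Together these bounds give $K\lesssim\bar\ell^{\,2}/\varsigma^2$.

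**Lower bound on $K$.** Centering the lags gives

$$
P(e^{\mathrm i\theta})=e^{\mathrm i\bar\ell\theta}(J+\Delta),\qquad\|\Delta\|_F\le\varsigma|\theta|,\qquad|\mathbf e^\top\Delta\mathbf e|\le\varsigma^2\theta^2. \tag{20}
$$

At $\theta=2\pi/\bar\ell$ we have $\|\Pi\|\lesssim1$, because $\bar\ell\ge3/2$. If $\varsigma/\bar\ell$ is small, (9) yields an eigenvalue $1+O(\varsigma^2/\bar\ell^{\,2})$ at this point, so $K\gtrsim\bar\ell^{\,2}/\varsigma^2$. Otherwise the same bound follows from $K\ge1$. Hence $K\asymp\bar\ell^{\,2}/\varsigma^2$ on all three trees.

**The noise function.** For chains and stars, Lemma 2 determines $N$. For the binary tree, we strengthen (19) to

$$
\|(I\mp aP(e^{\mathrm i\theta}))^{-1}\|\lesssim\frac1{\lambda+\theta^2+|1\mp e^{\mathrm i\bar\ell\theta}|}\qquad(|\theta|\le\pi/2). \tag{21}
$$

This follows from (19) unless $|1\mp e^{\mathrm i\bar\ell\theta}|$ exceeds a large multiple of $\lambda+\theta^2$. In that case $\theta$ is small, and we apply (8) to $\pm aP=\beta J+\beta\Delta$ with $\beta=\pm ae^{\mathrm i\bar\ell\theta}$. By (20), the denominator in (8) is $1\mp e^{\mathrm i\bar\ell\theta}+O(\lambda+\theta^2)$, which proves (21).

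We have $\|H_\lambda\|_F\le\|(I-aP)^{-1}\|$. Split the integral of the square of (21) into intervals of length $2\pi/\bar\ell$ centered at the zeros of $1\mp e^{\mathrm i\bar\ell\theta}$, which have the form $\theta_k=\pi k/\bar\ell$. On such an interval, the denominator of (21) is $\gtrsim\lambda+\theta_k^2+\bar\ell|\theta-\theta_k|$. Therefore

$$
N(\lambda)\lesssim\sum_{k\in\mathbb Z}\frac1{\bar\ell(\lambda+\theta_k^2)}\lesssim\frac1{\bar\ell\lambda}+\frac1{\sqrt\lambda}.
$$

For the converse, let $X_m$ be the total lag of a uniform walk with $m$ steps. Non-adjacent steps are independent, so $\operatorname{Var}X_m\le3m\varsigma^2$. The Chebyshev and Cauchy–Schwarz inequalities give $\sum_k\Pr(X_m=k)^2\gtrsim m^{-1/2}$. Hence

$$
N(\lambda)\ge\sum_k(\mathbf e^\top H_\lambda[k]\mathbf e)^2\ge\sum_{m\ge1}a^{2m-2}\sum_k\Pr(X_m=k)^2\gtrsim\lambda^{-1/2}.
$$

Lemma 2 supplies the term $1/(\bar\ell\lambda)$. ∎

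### B.3 Proof of Corollary IV

The variant is (2) averaged over the lags $\ell_{ij}+k$, with $k$ uniform on $\{0,\dots,B-1\}$. Its matrix is $\phi_B(z)P(z)$, where $\phi_B(z)=\frac1B\sum_{k<B}z^k$. We mark its parameters with primes. The choice of $B$ gives $\bar\ell'\asymp B$ and $\chi'\asymp1$.

Since $|\phi_B(z)|<1$ for $|z|\le1$ with $z\ne1$, the invertibility claim of Lemma 3 holds. The following arguments apply unchanged once every average over $j$ also includes the average over $k$: relations (4) and (5), the estimate in Lemma 3, Lemma 1, the last bound of Lemma 2, and the proof of the bound on $e_{\rm nc}$ in Section A.5. None of them uses the triangle inequality for lags.

For $\theta_*'\le|\theta|\le\pi$, where $\theta_*'\asymp1/B$, the modulus $|\phi_B(e^{\mathrm i\theta})|$ is at most an absolute constant below $1$. Together with Lemma 3, this gives $K'\lesssim1$. Moreover,

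$$
S'\le K'^2\|\phi_BP\|_{\mathcal H}^2=K'^2/B,
$$

so $N'(\lambda)\lesssim1/(B\lambda)$. For $\lambda\le1/(12K')$, Section A.5 therefore yields

$$
e_{\rm nc}\lesssim\frac{BLF_0}{\lambda T}+\frac{\sigma^2\lambda}{nB}.
$$

Choose $\lambda$ as a small constant times $\min\{1,nB\epsilon/\sigma^2\}$. The start-up takes at most $D+B=O(D)$ rounds, which completes the proof. ∎
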